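\documentclass[final,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Ell}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}
\allowdisplaybreaks

\begin{document}
\title{Trading Resolvents for Batches in Monotone Stochastic Generalized Equations of Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A mini-batch scheme for a monotone inclusion $0\in A(x)+B(x)$ pays for samples of $A$, for resolvents of $B$, and for the sequential batches in which the samples are drawn. We determine how these costs trade against one another in every fixed dimension $n\ge2$, when $B$ has a bounded domain and $A$ is bounded and has unbiased samples of bounded variance. In normalized units, suppose the Fitzpatrick gap must be brought below $\epsilon$ with probability $3/4$ using $S\epsilon^{-2}$ samples and $R$ resolvents, where $C_n\le S\le1/\epsilon$ and $C_n\ln(1/\epsilon)\le R\le1/\epsilon$. With $\varrho=\ln(1/\epsilon)/\ln(RS)$, the least number of batches is $\ln\varrho/\ln\frac{n+3}{n-1}$, up to an additive term of order $\ln\ln(16+\varrho)$. Thus surplus samples and surplus resolvents are interchangeable. In particular, $\mathcal O(\epsilon^{-2})$ samples and $\mathcal O(\ln(1/\epsilon))$ resolvents suffice together, and they require $(1+o(1))\ln\ln(1/\epsilon)/\ln\frac{n+3}{n-1}$ batches. The upper bound allows a set-valued $A$, while the lower bound holds for a Lipschitz $A$ with Gaussian noise. Constants depend on $n$, and arithmetic is not counted.
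\end{abstract}

\section{Introduction}
\IEEEPARstart{G}{eneralized} equations~\cite{robinson} give a common form to optimality conditions, variational inequalities and equilibrium problems. When part of the model is known only through simulation or data, one looks for $x\in\Real^n$ with
\begin{equation}\tag{SGE}
0\in T(x)\triangleq A(x)+B(x),
\end{equation}
where $A$ is monotone and expectation-valued and $B$ is maximal monotone. A scheme sees $A$ through samples $A(x,\omega)$ and $B$ through its resolvent $J_{\gamma B}=(\mathbf I+\gamma B)^{-1}$. Progress can be measured by the Fitzpatrick gap function~\cite{fitz,bd},
\[
G(x)\triangleq\sup\{\ip{z}{x-u}:\ u\in\mathrm{dom}(T),\ z\in T(u)\}.
\]
Cui and Shanbhag~\cite{cs} combined Tseng's splitting~\cite{tseng} with growing batches of samples. Their scheme reaches an expected gap $\epsilon$ with $\mathcal O(\epsilon^{-2-\delta})$ samples, $\mathcal O(1/\epsilon)$ resolvents and $\mathcal O(1/\epsilon)$ batches. They argue that samples drawn together are cheap, whereas resolvents and sequential steps are not, so a scheme should keep its sample complexity near the optimum and reduce the other two costs. We ask how far this can be taken, and answer the question in fixed dimension.

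\subsection{Two motivating examples}
\noindent{\em (a) Simulation-based equilibria.} Let $A$ collect the marginal costs of players, estimated by simulation, and let $B$ describe a network or a lower-level market. A resolvent is then a large deterministic solve. A batch is a job submitted to a cluster, whose turnaround time may depend little on its size.

\noindent{\em (b) Distributed data.} Let a coordinator hold $B$ while many sites hold samples of $A$. A batch is a round of communication. Between rounds, the coordinator may evaluate resolvents to decide where to ask next.

\subsection{Related work}
\begin{table}[ht]
\centering
\caption{Dependence on $\epsilon$. Constants in the last three rows depend on $n$.}
\label{tab}
\begin{tabular}{l|c|c|c}
\hline
Scheme & Samples & Resolvents & Batches\\\hline
Variance-reduced splitting \cite{cs} & $\mathcal O(\epsilon^{-2-\delta})$ & $\mathcal O(1/\epsilon)$ & $\mathcal O(1/\epsilon)$\\
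Variational inequalities \cite{jnt,xsx} & $\mathcal O(\epsilon^{-2})$ & $\mathcal O(1/\epsilon)$ & $\mathcal O(1/\epsilon)$\\
Cutting planes, convex minimization \cite{gz,mosz} & $\tilde{\mathcal O}(\epsilon^{-2})$ & -- & $\mathrm{polylog}(1/\epsilon)$\\
Corollary~\ref{cor}(a) & $\mathcal O(\epsilon^{-2})$ & $\mathcal O(\ln(1/\epsilon))$ & $\Theta(\ln\ln(1/\epsilon))$\\
Corollary~\ref{cor}(b) & $\mathcal O(\epsilon^{-2})$ & $\mathcal O(\epsilon^{-\delta})$ & $\mathcal O(\ln(2/\delta))$\\\hline
\end{tabular}
\end{table}

\noindent{\em (a) Stochastic splitting and extragradient schemes.} Mini-batch schemes for variational inequalities are studied in~\cite{iusem,bot}. Mini-batch mirror-prox~\cite{jnt} and the linesearch schemes of~\cite{xsx} reach a gap $\epsilon$ with $\mathcal O(\epsilon^{-2})$ samples in $\mathcal O(1/\epsilon)$ steps (Table~\ref{tab}). This order of samples is optimal already for linear objectives~\cite{ny}. Residual guarantees under state-dependent noise appear in~\cite{jlz}.

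\noindent{\em (b) Cutting planes.} Nemirovski, Onn and Rothblum~\cite{nor} showed how cutting-plane methods yield accuracy certificates for deterministic monotone problems, and we use their notion of certificate. Mini-batch cutting-plane methods for convex minimization are analyzed in~\cite{gz,mosz}. They draw a batch for every cut.

\noindent{\em (c) Batched optimization.} The closest work is that of Duchi, Ruan and Yun~\cite{dry}. They bound the error of stochastic convex optimization with few rounds of $N$ queries, and their rates nearly reach the sequential ones after $\mathcal O(n\ln\ln N)$ rounds. Our lower bound adopts their idea of nested, hidden perturbations. Their model has a single oracle, so the trade-off studied here does not arise in it.

\subsection{Gaps and resolution}
\begin{enumerate}
\item[(i)] {\em Resolvents and batches are tied together.} The splitting schemes above spend a fixed number of each per iteration. We give them separate budgets and find the dependence of one on the other.
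\item[(ii)] {\em Absence of joint lower bounds.} We know of no earlier result showing that a shortage of resolvents forces additional batches. We prove one, and its leading term is exact for each $n\ge2$.
\item[(iii)] {\em Continuity of $A$.} The $\mathcal O(1/\epsilon)$ bounds above rely on Lipschitz continuity. Our scheme needs only boundedness.
\end{enumerate}

\subsection{Outline and contributions}
Section~\ref{sec:back} collects standard tools. Section~\ref{sec:up} states the main result, Theorem~\ref{main}, and proves its upper bound. Section~\ref{sec:low} proves the lower bound.

The scheme shrinks a convex localization set, and a batch that removes little volume certifies a small gap. Along directions in which the set is very thin, crude estimates of $A$ are already accurate. With many resolvents, these directions can be solved in advance and removed. With few resolvents, the scheme must sample $A$ before knowing where $B$ will put the solution. The cost of doing so produces the ratio $(n+3)/(n-1)$.

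\subsection{Comments on the cost model}
\noindent(i) {\em Fixed dimension.} Our constants grow at least exponentially with $n$, and we count only oracle calls. The results describe the limits of batching at high accuracy. They do not replace dimension-free schemes when $n$ is large.

\noindent(ii) {\em Adaptivity of resolvents.} Resolvents may be evaluated one after another between batches. Only rounds of sampling count as batches.

\section{Background}\label{sec:back}
The letter $C$ denotes constants that depend only on $n$ and may change between occurrences. We write $\Pi_W$ for the orthogonal projection onto a subspace $W$. Volumes are taken within the relevant subspace. A {\em mixture} is a finitely supported probability measure $\pi$, and its support points are its {\em atoms}. We use three known facts.

\noindent{\em (a) Roundings}~\cite{john}. Every convex body $Q$ in a subspace of $\Real^n$ has a {\em rounding} $(c,\Ell)$: a point and an origin-centered ellipsoid with $c+\Ell\subseteq Q\subseteq c+n\Ell$.

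\noindent{\em (b) Median of means}~\cite{ny}. Let a random vector have total variance at most $H^2$, and let $p\le1/2$. Then $C(1+H^2/\alpha^2)\ln(1/p)$ independent copies give an estimate within distance $\alpha$ of its mean, except with probability $p$. We call $\alpha$ the {\em accuracy}. Estimates are taken rational, so the choices made from them raise no measurability issue.

\noindent{\em (c) Ranked nets.} Every convex body $Q$ contains a sequence $s_1,s_2,\dots$ such that, for all $r\ge1$, each ellipsoid in $Q$ of volume at least $\vol(Q)/r$ contains some $s_i$ with $i\le Cr^2$. Indeed, ellipsoids have finite VC dimension, so $Cr\ln(2r)$ points suffice for one value of $r$~\cite{hw}. List these sets for $r=1,2,4,\dots$.

The next lemma is a form of the certificates of~\cite{nor}.

\begin{lemma}\label{cert}
Let $\Sigma\subseteq\Real^n$ be nonempty, compact and convex. Let $f:\Sigma\to\Real^n$ be any map with $|\ip{f(y)}{y-u}|\le\Lambda$ for $y,u\in\Sigma$. Using $C\ln(2+\Lambda)$ values of $f$, one can find a mixture $\pi$ on $\Sigma$ with at most $n+1$ atoms such that $\sum_y\pi_y\ip{f(y)}{y-u}\le1$ for all $u\in\Sigma$.
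\end{lemma}
\begin{proof}
Work in the affine hull of $\Sigma$. Evaluate $f$ at the centroid $y$ of the current body, which initially is $\Sigma$. If $f(y)$ is orthogonal to the hull, the point $y$ suffices. Otherwise keep the part where $\ip{f(y)}{y-u}\ge0$. This multiplies the volume by at most $1-1/e$~\cite{grun}, so after $C\ln(2+\Lambda)$ steps the volume is below $(1+\Lambda)^{-n}\vol\Sigma$.

If some $u\in\Sigma$ had $\ip{f(y)}{y-u}\ge1$ at every query $y$, all of $u+(1+\Lambda)^{-1}(\Sigma-u)$ would have been kept. Hence the sets $\{u\in\Sigma:\ip{f(y)}{y-u}\ge1\}$ have empty intersection. By Helly's theorem, so do at most $n+1$ of them. The minimax theorem provides the weights.
\end{proof}

\section{A Batched Localization Scheme}\label{sec:up}
\subsection{Assumptions and main result}
\begin{assumption}\label{as1}
The operator $B$ is maximal monotone, and its domain lies in a known closed ball $X$ of diameter $D$. The operator $A:\Real^n\rightrightarrows\Real^n$ is monotone, has nonempty values, and satisfies $\|z\|\le H$ for $x\in X$, $z\in A(x)$.
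\end{assumption}
\begin{assumption}\label{as2}
Each sample $A(x,\omega)\in\Real^n$ uses an independent $\omega$ and has mean $a(x)\in A(x)$. Moreover, $\mathbb E\|A(x,\omega)-a(x)\|^2\le H^2$ for $x\in X$.
\end{assumption}
For a suitable $H$, these cover a Lipschitz $A$ with variance at most $\nu_1^2\|x\|^2+\nu_2^2$ and a bounded domain, which is the setting of the gap bound in~\cite{cs}.

A {\em scheme} knows $n,X,H,\epsilon$, may be randomized, and performs two kinds of operation in any adaptive order. In a {\em batch}, it submits a finite list of points of $\Real^n$, with repetitions allowed, and then receives one sample for each entry. In a {\em resolvent evaluation}, it submits $x\in\Real^n$ and $\gamma>0$ and receives $J_{\gamma B}(x)$.

Put $\kappa\triangleq DH/\epsilon$. Let $M^*(\kappa,S,R)$ be the least $M$ for which some scheme, using at most $M$ batches, $S\kappa^2$ samples and $R$ resolvents, returns $\hat x$ with $\mathbb P[G(\hat x)\le\epsilon]\ge3/4$ on every instance satisfying Assumptions~\ref{as1} and~\ref{as2}. By scaling, $D,H,\epsilon$ enter only through $\kappa$. Define
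\[
q\triangleq\frac{n-1}{n+3},\qquad\varrho\triangleq\frac{\ln\kappa}{\ln(RS)}.
\]

\begin{theorem}[{\bf Batch complexity}]\label{main}
For every $n\ge2$ there is a constant $C_n$ such that, whenever $C_n\le S\le\kappa$ and $R$ is an integer with $C_n\ln\kappa\le R\le\kappa$,
\[
\frac{\ln\varrho}{\ln(1/q)}-C_n\ln\ln(16+\varrho)\ \le\ M^*(\kappa,S,R)\ \le\ \frac{\ln\varrho}{\ln(1/q)}+C_n.
\]
The lower bound holds even if $A$ is single-valued and $(2H/D)$-Lipschitz and the noise is additive and Gaussian.
\end{theorem}

Two cases follow by substitution.

\begin{corollary}\label{cor}
Fix $n\ge2$ and $S\ge C_n$, and let $\kappa\to\infty$.

\noindent(a) If $C_n\ln\kappa\le R\le(\ln\kappa)^{\mathcal O(1)}$, then $M^*=(1+o(1))\ln\ln\kappa/\ln(1/q)$.

\noindent(b) If $R=\lfloor\kappa^\delta\rfloor$ for a fixed $\delta\in(0,1]$, then eventually $M^*\le\ln(1/\delta)/\ln(1/q)+C_n$.
\end{corollary}

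The rest of this section proves the upper bound. Let $\lambda_*\triangleq S^{1/4}$, and rescale so that $D=1$ and $\epsilon=2\lambda_*$. Then $H=2\kappa\lambda_*$. Set
\[
\gamma\triangleq H^{-2},\qquad b(x)\triangleq\frac{x-J_{\gamma B}(x)}{\gamma},\qquad\lambda_0\triangleq2H^2\le\kappa^3,\qquad\zeta\triangleq\frac1{8n}.
\]
The Yosida approximation $b$ is monotone, $b(x)\in B(J_{\gamma B}x)$, and each value costs one resolvent. On $X$ we have $\|a\|+\|b\|\le\lambda_0$.

We choose $C_n$ last, and no constant $C$ depends on it. Hence $\kappa$, $R$ and any $\lambda\ge\lambda_*$ may be assumed larger than any fixed function of $n$. Until Proposition~\ref{upper}, we suppose that every estimate meets its requested accuracy.

\subsection{Cuts and phases}
A {\em cut} is an affine function
\[
\ell(u)=\sum_y\pi_y\ip{a(y)}{y-u}+\sum_y\rho_y\ip{b(y)}{y-u},
\]
specified by two mixtures $\pi,\rho$ on $X$ with a common mean $x_\ell$, called its {\em center}. Their atoms are its {\em $a$-atoms} and {\em $b$-atoms}. Convex combinations of cuts are cuts. The {\em point cut} at $y$ has both mixtures concentrated at $y$.

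\begin{lemma}\label{gap}
(a) Any two cuts satisfy $\ell(x_{\ell'})+\ell'(x_\ell)\ge0$.
(b) There is $u^*\in X$ at which all cuts are nonnegative.
(c) For every cut, $\hat x=\sum_y\rho_yJ_{\gamma B}(y)$ satisfies $G(\hat x)\le\max_X\ell+1/4$.
\end{lemma}
\begin{proof}
(a) The sum equals $\sum\pi_y\pi'_{y'}\ip{a(y)-a(y')}{y-y'}$ plus the corresponding expression for $b$.

(b) By (a), $\ell(x_\ell)\ge0$ for every cut. By the minimax theorem, any finitely many cuts are simultaneously nonnegative somewhere in $X$. Compactness completes the argument.

(c) Let $z_A\in A(u)$ and $z_B\in B(u)$, so that $u\in X$. Put $\sigma=\gamma\sum\rho_y\|b(y)\|^2$. Monotonicity and Young's inequality give
\begin{align*}
\ip{z_A}{x_\ell-u}&\le\textstyle\sum\pi_y\ip{a(y)}{y-u},\\
\ip{z_B}{\hat x-u}&\le\textstyle\sum\rho_y\ip{b(y)}{y-u}-\sigma,\\
\ip{z_A}{\hat x-x_\ell}&=-\gamma\textstyle\sum\rho_y\ip{z_A}{b(y)}\le\sigma+\gamma H^2/4.
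\end{align*}
Add the three inequalities.
\end{proof}

The scheme keeps a list of {\em stored functions}. Each is a known affine function that dominates on $X$ a cut whose mixtures are known.

\begin{definition}[{\bf State}]
A state $(P,W,\lambda)$ consists of a compact convex $P\subseteq X$, a subspace $W$ and a level $\lambda\ge1$, together with a rounding $(c,\Ell)$ of $Q\triangleq\Pi_WP$ in $W$, such that:

\noindent(S1) $u^*\in P$, and at each point of $X\setminus P$ some stored function is negative;

\noindent(S2) there is a convex $\Delta\subseteq P$ with $\Pi_W\Delta\supseteq c+2\zeta\Ell$ on which every cut centered in $P$ is at least $-\lambda$.
\end{definition}
The scheme need not know $u^*$ or $\Delta$. The initial state is $(X,\Real^n,\lambda_0)$. We write $|\cdot|$ for the norm on $W$ with unit ball $\Ell$, and $|\cdot|_*$ for its dual.

\begin{definition}[{\bf Rule}]
A rule with error $\tau$ and offset $\theta$ assigns to each $v\in Q$ a cut $\ell_v$, whose mixtures are determined by the data already collected and whose center we denote by $x_v$, such that
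\[
\ell_v\le\tau\ \text{ on }P\cap\Pi_W^{-1}(v),\qquad x_v\in P,\qquad\Pi_Wx_v-v\in\theta(Q-Q).
\]
\end{definition}
For $W=\Real^n$, the point cuts form the {\em point rule}, with error and offset zero.

We now define a {\em phase}. Its inputs are a state with $\lambda>\lambda_*$, a subspace $\{0\}\ne U\subseteq W$, and a rule with
\begin{equation}\label{admissible}
1\le\tau\le\lambda,\qquad\theta\le\frac{\tau}{64n^4\lambda}.
\end{equation}
We require that each $\ell_v$ has at most $C$ $b$-atoms, and that its $a$-atoms lie in a finite set $Y(\Pi_Uv)$ depending only on $\Pi_Uv$. Put $d=\dim W$, $m=\lambda^{1/(n+3)}$ and $Q^\circ=Q$.
\begin{enumerate}
\item Take a ranked net $s_1,s_2,\dots$ of $\Pi_UQ^\circ$. In one batch, for every $i\le m$, estimate $a$ on $Y(s_i)$ to accuracy $i\tau$.
\item Take a rounding $(c',\Ell')$ of $Q^\circ$ and a basis $e_1,\dots,e_d$ that is orthonormal for $\Ell'$. Let $E_1,\dots,E_{2d}$ be the ellipsoids $c'\pm e_k/2+\zeta\Ell'$. If some $\Pi_UE_j$ contains no $s_i$ with $i\le m$, go to step 1. Otherwise choose $v_j\in E_j$ projecting onto such an $s_i$ of least index. Let $I$ be the largest of these $2d$ indices.
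\item Evaluate $b$ at the $b$-atoms of each $\ell_{v_j}$. This yields an affine $\hat\ell_j$ within $I\tau$ of $\ell_{v_j}$ on $X$. Store $\hat\ell_j+I\tau$, and define the concave function $\hat h_j(v)=\max\{\hat\ell_j(u):u\in P,\ \Pi_Wu=v\}$.
\item If all $\hat h_j\ge-2I\tau$ on $c'+\frac78\Ell'$, return $P'=P\cap\Pi_W^{-1}(Q^\circ)$ and $\lambda'=35nI\tau$, with rounding $(c',\Ell')$. Otherwise remove from $Q^\circ$ all points at which some $\hat h_j<-2I\tau$, and go to step 2.
\end{enumerate}
Thus one batch serves many cuts, and resolvents are evaluated only where a cut is needed.

\begin{lemma}[{\bf One phase}]\label{phase}
A phase returns a state $(P',W,\lambda')$. With $g=\ln(\vol\Pi_UP/\vol\Pi_UP')$, the following hold.

\noindent(a) $P'$ contains each point of $P$ at which all cuts centered in $P$ are at least $-\tau$.

\noindent(b) $\lambda'\le35n\tau\min\{m,Ce^{2g}\}$, and some stored function is at most $\lambda'$ on $P'$.

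\noindent(c) $g\le2n\ln\lambda$, and the phase uses at most $1+Cg/\ln\lambda$ batches and $C\ln\lambda$ resolvents.
\end{lemma}
\begin{proof}
A point as in (a) has $\hat\ell_j\ge-2I\tau$, so it is never removed. At a removed point, some $\hat\ell_j+I\tau$ is negative. This proves (a) and (S1). The set $u^*+(\tau/\lambda)(\Delta-u^*)$ consists of points as in (a). Hence $Q^\circ$ always contains a translate of $2\zeta(\tau/\lambda)\Ell$, and
\begin{equation}\label{compare}
\Ell\subseteq4n^2(\lambda/\tau)\Ell'.
\end{equation}
It also follows that $Q^\circ$ and $\Pi_UQ^\circ$ keep at least a fraction $\lambda^{-2n}$ of their initial volumes.

When step 4 does not return, it removes a point of $c'+\frac78\Ell'$ and leaves a convex set. It therefore removes half of a translate of $\frac18\Ell'$, which is at least a fraction $\frac12(8n)^{-n}$ of the volume. So step 3 is executed at most $C\ln\lambda$ times.

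Suppose $\vol\Pi_UQ^\circ$ has fallen by a factor $e^{g'}$ since the latest batch. Each $\Pi_UE_j$ has at least a fraction $(\zeta/n)^n$ of the current volume, so it contains some $s_i$ with $i\le Ce^{2g'}$. This bounds $I$. It also shows that a new batch is drawn only if $Ce^{2g'}>m$, which forces $g'\ge\frac14\ln m$. This proves (c).

At termination, define $h_j$ from $\ell_{v_j}$ as $\hat h_j$ is defined from $\hat\ell_j$. Then $h_j(v_j)\le\tau$, and $h_j\ge-3I\tau$ on $v_j+\frac14\Ell'$. For $v\in Q^\circ$, the point $v'=v_j-(v-v_j)/(8n)$ lies in the latter set. By concavity,
\[
h_j(v)\le(8n+1)h_j(v_j)-8n\,h_j(v')\le33nI\tau.
\]
Thus $\ell_{v_j}\le33nI\tau$ on $P'$, which completes (b).

Let $\Delta'$ be the convex hull of the centers $x_{v_j}$. By Lemma~\ref{gap}(a), every cut centered in $P'$ is at least $-\lambda'$ on $\Delta'$. By \eqref{admissible} and \eqref{compare}, $\theta(Q-Q)\subseteq2n\theta\Ell\subseteq\zeta\Ell'$. So the points $\Pi_Wx_{v_j}$ lie within $2\zeta$ of the points $c'\pm e_k/2$ in the new norm, and $\Delta'\subseteq P'$. The hull of the latter points contains $c'+4\zeta\Ell'$. Comparing support functions gives $\Pi_W\Delta'\supseteq c'+2\zeta\Ell'$, which is (S2).
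\end{proof}

A unit vector is {\em thin} for a state if the width of $P$ along it is at most $\lambda^{-6n}$. The {\em grid} $\Gamma$ of a state is a maximal $\zeta\lambda^{-3}$-separated subset of $Q$ in the norm $|\cdot|$. By comparison of volumes, $\Gamma$ has at most $\lambda^{4n}$ points. A {\em survey} is a batch that estimates $a$ to accuracy $\lambda^{5n}$ at $C\lambda^{4n}$ or fewer points. Suppose $u,u'\in P$ differ by a vector in the span of orthonormal thin vectors. Then every survey estimate $\hat a(y)$ satisfies
\begin{equation}\label{survey}
|\ip{\hat a(y)-a(y)}{u-u'}|\le\sqrt n\,\lambda^{-n}\le1.
\end{equation}

\subsection{Analysis with few resolvents}
We first show that about $\vartheta^{-k/2}$ points represent a vector field on a $k$-dimensional set up to a position error $\vartheta$. The square root has the same origin as in Dudley's approximation of convex bodies~\cite{dudley}. Representing an operator by averages of graph points goes back to the transportation formula for enlargements~\cite{bss}.

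\begin{lemma}[{\bf Sparse representation}]\label{sparse}
Let $\Sigma$, $f$ and $\Lambda$ be as in Lemma~\ref{cert}, with $\Sigma$ in the unit ball of $\Real^k$ and $k\le n$. For $\vartheta\in(0,1)$, there is a set $Y\subseteq\Sigma$ of at most $C\vartheta^{-k/2}\ln((2+\Lambda)/\vartheta)$ points such that every $u\in\Sigma$ admits a mixture $\pi$ on $Y$ with
\[
\Big\|\sum\pi_yy-u\Big\|\le\vartheta,\qquad\sum\pi_y\ip{f(y)}{y-u}\le2.
\]
\end{lemma}
\begin{proof}
Let $\bar\mu$ be the least power of two with $\bar\mu\ge2(\Lambda+2)/\vartheta$. For each $\mu\in\{1,2,4,\dots,\bar\mu\}$ and each $p$ in a $\sqrt\vartheta$-net of the ball of radius 2, apply Lemma~\ref{cert} to $y\mapsto f(y)+\mu(y-p)$. Let $Y$ be the set of all resulting atoms. We claim that for all $u\in\Sigma$ and $\xi\in\Real^k$, some $y\in Y$ satisfies
\begin{equation}\label{dual}
\ip{f(y)-\xi}{y-u}\le2+\vartheta\|\xi\|.
\end{equation}
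If $\|\xi\|\le\bar\mu$, take the least $\mu\ge\|\xi\|$ and a net point $p$ within $\sqrt\vartheta$ of $u+\xi/\mu$. Some atom $y$ for this pair has $\ip{f(y)+\mu(y-p)}{y-u}\le1$. Hence
\[
\ip{f(y)-\xi}{y-u}\le1+\mu\ip{p-\xi/\mu-y}{y-u}\le1+\tfrac\mu4\|p-\xi/\mu-u\|^2\le2+\tfrac\vartheta2\|\xi\|.
\]
If $\|\xi\|>\bar\mu$, take the point $y$ just found for $\xi'=\bar\mu\xi/\|\xi\|$. It satisfies $-\ip{\xi'}{y-u}\le\Lambda+2+\vartheta\bar\mu/2\le\vartheta\|\xi'\|$. Adding $\|\xi\|/\bar\mu-1$ times this inequality to \eqref{dual} for $\xi'$ gives \eqref{dual} for $\xi$.

By the minimax theorem, a single mixture $\pi$ on $Y$ satisfies $\sum\pi_y\ip{f(y)-\xi}{y-u}\le2+\vartheta\|\xi\|$ for all $\xi$. Letting $\|\xi\|\to\infty$ gives the first assertion, and $\xi=0$ gives the second.
\end{proof}

Property (S2) controls only the sum $a+b$. To treat the summands separately, we move an affine skew map from one to the other. Put $\zeta_1=\zeta/n$.

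\begin{lemma}[{\bf Balancing the splitting}]\label{balance}
In a state with $W=\Real^n$, $n+1$ resolvents determine an affine map $\Omega$ with skew linear part and with $|\Omega|_*\le C\lambda_0$ on $P$, such that both $f=a+\Omega$ and $f=b-\Omega$ have the following property. If $y\in P$, $|p-c|\le\zeta_1$, $0<\theta\le1/2$ and $y'=(1-\theta)y+\theta p$, then
\begin{equation}\label{inward}
\ip{f(y')}{y'-y}\le C\theta\lambda.
\end{equation}
Replacing $(a,b)$ by $(a+\Omega,b-\Omega)$ changes no cut.
\end{lemma}
\begin{proof}
Applying (S2) to point cuts gives $|a(y)+b(y)|_*\le\lambda/\zeta$ for $|y-c|\le\zeta$. Let $y_0,\dots,y_n$ be a simplex that is regular in $|\cdot|$, with center $c$ and circumradius $\zeta$. Its inradius is $\zeta_1$. Let $z+N(x-c)$ be the affine interpolant of $b$ at its vertices. Monotonicity of $a$ and $b$ gives
\[
0\le\ip{N(y_i-y_j)}{y_i-y_j}\le\ip{(a+b)(y_i)-(a+b)(y_j)}{y_i-y_j}\le C\lambda.
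\]
By polarization, the symmetric part of $N$ has norm at most $C\lambda$ from $|\cdot|$ to $|\cdot|_*$. Put $\Omega(x)=z+\frac12(N-N^{\mathsf T})(x-c)$. Its bound follows from $|b(y_j)|_*\le\lambda_0$.

Both maps $f$ are monotone and satisfy $|f(y_j)|_*\le C\lambda$. Therefore $\ip{f(y')}{y_j-y'}\le\ip{f(y_j)}{y_j-y'}\le C\lambda$ for all $j$, and so $\ip{f(y')}{p-y'}\le C\lambda$. Now \eqref{inward} follows from $y'-y=\frac\theta{1-\theta}(p-y')$.

Finally, $\ip{\Omega(y)}{y-u}$ is affine in $y$, and the two mixtures of a cut have the same mean.
\end{proof}

\begin{lemma}\label{cheap}
Suppose that, in some state with $W=\Real^n$, the grid $\Gamma$ was surveyed, and that $U\ne\{0\}$ is a subspace whose complement $U^\perp$ had a thin orthonormal basis. Let $(P,\Real^n,\lambda)$, with $\lambda>\lambda_*$, be that state or one reached from it by phases that decrease the level. Then $n+1$ resolvents, and no new batch, yield a rule with error $C\lambda^q$ and offset $\theta=\lambda^{q-1}$. Each cut $\ell_u$ has one $b$-atom, and its $a$-atoms lie in a set $Y(\Pi_Uu)$ of at most $C\lambda^{2q}\ln\kappa$ points.
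\end{lemma}
\begin{proof}
Mark the surveyed state by a tilde. By Lemma~\ref{phase}(a), $P$ contains $u^*+\tilde\lambda^{-1}(\tilde\Delta-u^*)$, so $\tilde\Ell\subseteq4n^2\tilde\lambda\Ell$. Thus every point of $P$ is within $n\tilde\lambda^{-2}\le\theta\zeta_1/2$ of $\Gamma$ in the current norm. For each $y\in P$ we can therefore choose
\[
\bar y=(1-\theta)y+\theta p_y\in\Gamma\cap P,\qquad|p_y-c|\le\zeta_1/2.
\]
Let $f(y)=\hat a(\bar y)+\Omega(\bar y)$, where $\hat a$ comes from the survey. Apply Lemma~\ref{sparse} to $f$ on each slice $P\cap\Pi_U^{-1}(s)$, with the origin at a point of the slice, the norm $|\cdot|/(2n)$, $\Lambda=C\lambda_0$ and $\vartheta=\theta\zeta_1/(4n)$. Let $Y(s)$ consist of the points $\bar y$ for the selected $y$. Since $k\le n-1$ and $(1-q)(n-1)/2=2q$, this set has the stated size.

For $u$ in the slice, take the weights $\pi$ of Lemma~\ref{sparse} and put $x=\sum\pi_y\bar y$. Then $x=(1-\theta)u+\theta p$ with $|p-c|\le\zeta_1$. Hence $x\in P$ and $x-u\in\theta(P-P)$. Let $\ell_u$ have $a$-atoms $\bar y$ with weights $\pi_y$, and the single $b$-atom $x$. Then
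\[
\ell_u(u)=\sum\pi_y\ip{(a+\Omega)(\bar y)}{y-u}+\sum\pi_y\ip{(a+\Omega)(\bar y)}{\bar y-y}+\ip{(b-\Omega)(x)}{x-u}.
\]
The first term is at most 3 by Lemma~\ref{sparse} and \eqref{survey}. The other two are at most $C\theta\lambda$ by \eqref{inward}.
\end{proof}

\noindent{\bf Comment.} Estimating about $\lambda^{2q}$ values to accuracy $\lambda^q$ takes about $H^2$ samples, the same as estimating one value to accuracy 1. This balance determines $q$.

\subsection{Analysis with many resolvents}
Once $b$ can be evaluated on a whole grid, thin directions can be eliminated.

\begin{lemma}[{\bf Elimination}]\label{elim}
Let $(P,W,\lambda)$ be a state with $\lambda>\lambda_*$, and suppose $P=P^-\cap\Pi_W^{-1}(Q)$ for some set $P^-$. Suppose that for each $v\in Q$ we know the mixtures of a cut $\ell_v$ with at most $C$ atoms, such that $\ell_v\le\tau$ on $P\cap\Pi_W^{-1}(v)$, $x_v\in P^-$ and $|\Pi_Wx_v-v|\le\lambda^{-3}/2$. Assume $0\le\tau\le2n+1$.

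\noindent(a) There is a rule with error $\tau+4\lambda^{-2}$ and offset $\lambda^{-3}$ that uses only the cuts $\ell_v$ with $v\in\Gamma$.

\noindent(b) Let $W'\subseteq W$, and let $(W')^\perp$ have a thin orthonormal basis. After one survey and $C\lambda^{4n}$ resolvents, the state $(P,W',\lambda)$ has a rule with error $\tau+4\lambda^{-2}+2$ and offset $\lambda^{-3}$. Each of its cuts is a convex combination of at most $n+1$ of the given ones. If $W'=\{0\}$, then $C\ln\kappa$ resolvents suffice.
\end{lemma}
\begin{proof}
(a) Put $\theta=\lambda^{-3}$. For $v\in Q$, choose $\bar v=(1-\theta)v+\theta p\in\Gamma$ with $|p-c|\le\zeta$, and assign the cut $\ell_{\bar v}$ to $v$. Then $\Pi_Wx_{\bar v}=(1-\theta)v+\theta p'$ with $|p'-c|\le1$. This gives $x_{\bar v}\in P$ and the stated offset.

Choose $z\in\Delta$ with $\Pi_Wz=p$. If $u\in P$ projects to $v$, then $(1-\theta)u+\theta z\in P$ projects to $\bar v$. Since $\ell_{\bar v}(z)\ge-\lambda$, we get $\ell_{\bar v}(u)\le(\tau+\theta\lambda)/(1-\theta)\le\tau+4\lambda^{-2}$.

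(b) Projecting the rounding makes $(P,W',\lambda)$ a state. Survey the $a$-atoms of the cuts used in (a), and evaluate $b$ at their $b$-atoms. For $y\in P$, let $\ell^y$ be the cut that (a) assigns to $\Pi_Wy$, and let $f(y)$ be the resulting estimate of $-\nabla\ell^y$. If $y$ and $u$ lie in one slice $\Sigma=P\cap\Pi_{W'}^{-1}(v')$, then \eqref{survey} gives
\[
\ell^y(u)\le\ell^y(y)+\ip{f(y)}{y-u}+1.
\]
Take $\pi$ from Lemma~\ref{cert} on $\Sigma$, with $\Lambda=\lambda_0+1$, and assign $\sum\pi_y\ell^y$ to $v'$. The error is as stated. The conditions on the center are preserved by averaging and projection. If $W'=\{0\}$, there is only one slice, and we evaluate $b$ only for the $C\ln\kappa$ values of $f$ that Lemma~\ref{cert} requests.
\end{proof}

\subsection{The scheme and its complexity}
To {\em reduce} a subspace means to replace it by the orthogonal complement, within it, of a maximal orthonormal family of its thin vectors. The reduced subspace contains no thin vector. The scheme starts from $(X,\Real^n,\lambda_0)$ and goes to the output step as soon as a phase returns a level at most $\lambda_*$.

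\smallskip
\noindent{\bf Stage I.} Here $W=\Real^n$, and initially $U=\Real^n$. While $\lambda>(RS)^{3(n+3)}$, repeat the following.
\begin{itemize}
\item Run a phase with $\tau=\lambda^q\ln^2\kappa$. Use the point rule if $U=\Real^n$, and otherwise the rule of Lemma~\ref{cheap} for the latest survey.
\item If the new state has $\lambda^{6n}\le\kappa$ and $U$ contains a thin vector, reduce $U$. If then $U\ne\{0\}$, survey $\Gamma$. If $U=\{0\}$, apply Lemma~\ref{elim}(b) to the point cuts with $W'=\{0\}$, and go to the output step.
\end{itemize}
\noindent{\bf Stage II.} Start with the point rule. While $W\ne\{0\}$, repeat the following.
\begin{itemize}
\item Run a phase with $U=W$ and $\tau=2n+1$.
\item If the new state has $\lambda^{6n}\le R$ and $W$ contains a thin vector, reduce $W$ and obtain the next rule from Lemma~\ref{elim}(b). Otherwise obtain it from Lemma~\ref{elim}(a).
\end{itemize}
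\noindent{\bf Output.} If $W=\{0\}$, the rule consists of one cut. In that case, estimate $a$ at its atoms to accuracy 1 in a last batch, and store the estimated cut plus 1. Find the convex combination of stored functions whose maximum over $X$ is least. Return the point $\hat x$ of Lemma~\ref{gap}(c) for the same combination of cuts.

\smallskip
If a step is undefined or would exceed a budget, the scheme halts with an arbitrary output.

\begin{proposition}[{\bf Upper bound}]\label{upper}
Under the conditions of Theorem~\ref{main}, the scheme returns $G(\hat x)\le\epsilon$ with probability at least $3/4$, using at most $\ln\varrho/\ln(1/q)+C$ batches, $R$ resolvents and $S\kappa^2$ samples.
\end{proposition}
\begin{proof}
Put $\beta=\ln(RS)$, so that $\beta\ge\ln\ln\kappa$. Let $L_j$ be the logarithm of the level after phase $j$, let $g_j$ be its value of $g$, and let $t_j$ be its number of batches. Lemma~\ref{phase}(c) gives $g_j/L_{j-1}\le2n$ and $t_j\le C$.

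{\em Validity.} In Stage I, \eqref{admissible} holds because $\ln\kappa$ is large and $\lambda^{1-q}\ge R^{12}$. Since $m=\lambda^{(1-q)/4}\ge(RS)^3$, Lemma~\ref{phase}(b) gives
\begin{equation}\label{rec}
L_j\le\tfrac{1+q}2L_{j-1},\qquad L_j\le qL_{j-1}+2g_j+C\beta.
\end{equation}
In Stage II, we claim that the rule has error at most $2(n-d)+1/\lambda$, offset $\lambda^{-3}$, and at most $(n+1)^{n-d}$ atoms in each mixture. This implies \eqref{admissible}, and Lemma~\ref{phase}(b) then gives
\begin{equation}\label{rec2}
L_j\le L_{j-1}/2,\qquad L_j\le2g_j+C.
\end{equation}
Suppose the phase takes the level from $\lambda$ to $\lambda'>\lambda_*$. By \eqref{compare}, the old offsets have length at most $C\lambda^{-2}\le(\lambda')^{-3}/2$ in the new norm. So Lemma~\ref{elim} applies, with $P^-$ the previous body. Vectors that were thin remain thin, and $1/\lambda+4(\lambda')^{-2}\le1/\lambda'$. The claim follows by induction.

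At the output step, some stored function is at most $\lambda_*$ on $P$. This follows from Lemma~\ref{phase}(b), or from $2n+3\le\lambda_*$ if $W=\{0\}$. By (S1), the minimum of the stored functions is at most $\lambda_*$ on all of $X$. The minimax theorem and Lemma~\ref{gap}(c) give $G(\hat x)\le\lambda_*+1/4\le\epsilon$.

{\em Batches in Stage I.} By \eqref{rec}, $\ln(L_j/L_{j-1})\le\ln q+C(g_j+\beta)/L_{j-1}$. With Lemma~\ref{phase}(c), this gives
\begin{equation}\label{tele}
t_j\le\frac{\ln(L_{j-1}/L_j)}{\ln(1/q)}+C\,\frac{g_j+\beta}{L_{j-1}}.
\end{equation}
The numbers $L_{j-1}$ decrease geometrically and exceed $\beta$, so $\sum\beta/L_{j-1}\le C$.

To bound $\sum g_j/L_{j-1}$, split the stage into at most $n$ runs of phases with the same $U$. Discard the last phase of each run, and the phases with $6nL_j>\ln\kappa$. Since $L_0\le3\ln\kappa$, at most $C$ phases are discarded. Let $j$ be the last remaining phase of a run. After it, $U$ contains no thin vector, so a rounding of $\Pi_UP$ shows that $\vol\Pi_UP\ge e^{-CL_j}$. This volume was at most 1 when the run began. Hence $\sum g_i\le CL_j$ over the phases $i\le j$ of the run, and these contribute at most $C$ to $\sum g_i/L_{i-1}$.

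Summing \eqref{tele} over all phases of the stage but the last now gives
\[
\sum t_j\le\frac{\ln(L_0/\beta)}{\ln(1/q)}+C\le\frac{\ln\varrho}{\ln(1/q)}+C.
\]

{\em Batches in Stage II.} The stage starts with $\ln\lambda\le C\beta$, and $\max\{\ln\lambda_*,(\ln R)/(6n)\}\ge\beta/C$. By \eqref{rec2}, after $C$ phases either the scheme has stopped or $\lambda^{6n}\le R$. A phase that returns a level above $\lambda_*$ has $g_j\ge L_j/3$, again by \eqref{rec2}. It leaves $\vol Q\le e^{-L_j/3}$, so $Q$ has a width at most $Ce^{-L_j/(3n)}$. After $C$ further phases with the same $W$, that direction is thin. Thus the dimension of $W$ drops at least once in every $C$ phases, and the stage uses at most $C$ batches. Both stages together use at most $2n$ surveys.

{\em Resolvents.} Phase $j$ and its rule from Lemma~\ref{cheap} use at most $CL_{j-1}$ resolvents, and $\sum L_{j-1}\le C\ln\kappa$. Eliminations use at most $CR^{2/3}+C\ln\kappa$. The total is at most $R$.

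{\em Samples and probability.} A batch of a Stage I phase estimates at most $C\kappa$ values: either $\#Y=1$ and $m\le\kappa$, or $\lambda^{6n}\le\kappa$. Give each estimate failure probability $\kappa^{-2}$. The batch then uses at most
\[
C\ln\kappa\Big(\kappa+\sum_i\frac{H^2\lambda^{2q}\ln\kappa}{i^2\tau^2}\Big)\le\frac{CH^2}{\ln^2\kappa}
\]
samples, and there are at most $C\ln\kappa$ such batches.

In a survey, give each estimate failure probability $\lambda^{-5n}$. It uses at most $C\lambda^{4n}(1+H^2\lambda^{-10n})\ln\lambda\le CH^2$ samples, because $\lambda^{6n}\le\kappa$. In a Stage II phase, give each estimate for $s_i$ failure probability $p/i^2$, where $p>0$ is a small constant depending on $n$. In the last batch use $p$. Each of these at most $C$ batches takes $CH^2$ samples.

The total is at most $CH^2=4C\kappa^2\sqrt S\le S\kappa^2$. All the counts above hold up to the first inaccurate estimate. The probability that one occurs is therefore at most $C(\kappa^{-1}\ln\kappa+\lambda_*^{-n}+p)\le1/4$.
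\end{proof}

\section{A Matching Lower Bound}\label{sec:low}
Write $x=(w,v)\in\Real^k\times\Real$, where $k=n-1$. We hide a number $v^*$ digit by digit. The next digit can be read from $A$ only near a certain value of $w$, which $B$ associates with the digits already known. There are too few resolvents to look this value up for every possible digit in advance, and too few samples to try all its possible values. Each batch therefore reveals only one digit.

\begin{proposition}[{\bf Lower bound}]\label{lower}
Let $n\ge2$, $S\ge1$, and let $M,R\ge1$ be integers. Put $J=M+1$, $K=64JR$ and $\Theta=\sqrt S\,K^{Jn}$. If
\begin{equation}\label{cond}
q^M\ln\frac{\kappa}{40J}\ge3\ln\Theta,
\end{equation}
then every scheme with at most $M$ batches, $S\kappa^2$ samples and $R$ resolvents has $\mathbb P[G(\hat x)\le\epsilon]\le1/8$ on some instance. The instance satisfies Assumptions~\ref{as1} and~\ref{as2}, $A$ is $(2H/D)$-Lipschitz, and the noise is additive and Gaussian.
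\end{proposition}
\begin{proof}
Take $X$ to be the ball of radius 2 about the origin, $H=10$ and $\epsilon=40/\kappa$. Define
\[
s_j=\frac\epsilon\Theta\Big(\frac{\Theta}{J\epsilon}\Big)^{q^j}\quad(0\le j\le M),\qquad
h_j=2\sqrt{Js_j},\quad r_j=K^{-J}\sqrt{\frac{s_{j-1}}{32J}}\quad(1\le j\le M).
\]
Then $s_0=1/J$. By \eqref{cond}, the $s_j$ decrease and $s_M\ge\Theta^2\epsilon>4K^{2J}\epsilon$. Since $1/q-1=4/k$, we have $(s_{j-1}/s_j)^{k/2}=(\Theta s_j/\epsilon)^2$.

Let $\Xi_j$ be a maximal $5h_j$-separated subset of the ball of radius $r_j$ about $0\in\Real^k$. Then $\#\Xi_j\ge(r_j/(5h_j))^k\ge K^{-2Jk}(\Theta s_j/\epsilon)^2$, and so
\begin{equation}\label{pack}
\frac{S\kappa^2s_j^2}{\#\Xi_j}\le1600K^{-2J}\le\frac1{(32J^2)^2}.
\end{equation}

{\em The operator $B$.} The cells of order $j$ are the intervals $[iK^{-j},(i+1)K^{-j})$. Let $I_j(v)$ be the one containing $v$. For $1\le j\le M$ and each cell $I$ of order $j$, draw $\xi_I$ uniformly from $\Xi_j$, independently. With $\Upsilon(t)=\min\{1,4\,\mathrm{dist}(t,\mathbb Z)\}$, define on $[0,1]$
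\[
\phi(v)=\sum_{j=1}^M\xi_{I_j(v)}\Upsilon(K^jv),\qquad
\psi_j(v)=\int_0^v\mathbf 1[\Upsilon(K^jt)<1]\,dt,\qquad
\psi=\sum_{j=1}^Js_{j-1}\psi_j.
\]
Let $\mathcal C=\{\|w\|\le1\}\times[0,1]$, $B^0(w,v)=(w-2\phi(v),\psi(v))$ and $B=B^0+\mathcal N_{\mathcal C}$. The map $\phi$ is Lipschitz, and almost everywhere $\|\phi'\|^2\le16J\sum_{j\le M}r_j^2K^{2j}\psi_j'\le\psi'/2$. Completing the square and using Cauchy--Schwarz gives
\begin{equation}\label{strong}
\ip{B^0(x)-B^0(x')}{x-x'}\ge(\psi(v)-\psi(v'))(v-v')-\|\phi(v)-\phi(v')\|^2\ge\tfrac12(\psi(v)-\psi(v'))(v-v').
\end{equation}
Thus $B^0$ is continuous and monotone on $\mathcal C$, and $B$ is maximal monotone.

The last coordinate $v$ of $J_{\gamma B}(p)$ solves $p_n\in v+\gamma\psi(v)+\mathcal N_{[0,1]}(v)$, which involves nothing random. The rest of the answer depends on the random data only through $\phi(v)$. We say that the evaluation {\em visits} $v$.

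{\em The operator $A$.} Draw digits $t_1,\dots,t_J$ uniformly from $\{K/4,\dots,3K/4-1\}$, independently of each other and of the $\xi_I$. Put
\[
v^*=\sum_{j=1}^Jt_jK^{-j}+\tfrac12K^{-J},\qquad c_j=\sum_{i=1}^j\xi_{I_i(v^*)}\quad(1\le j\le M).
\]
For each $1\le j\le J$, the point $v^*$ lies in the middle half of $I_j(v^*)$. Hence $\phi(v^*)=c_M$, and $\psi_j(v^*)\in[0,1]$ depends only on $t_1,\dots,t_j$. Let $\chi_0=0$, let $\chi_j(w)=\min\{1,(\|w-c_j\|/h_j-1)_+\}$ for $j\ge1$, and let $\bar v$ be the projection of $v$ onto $[0,1]$. On $\Real^n$, define
\begin{equation}\label{defA}
A(w,v)=\Big(w,\ \sum_{j=0}^Ms_j\big[v-(1-\chi_j(w)^2)(\bar v+\psi_{j+1}(v^*))\big]\Big).
\end{equation}
A sample adds a standard normal variable to the last coordinate.

Along a line with direction $(d_w,d_v)$, the derivative of $\ip{A}{(d_w,d_v)}$ is almost everywhere at least
\[
\|d_w\|^2+\sum_{j=1}^Ms_j\Big(\chi_j^2d_v^2-\frac{4\chi_j\|d_w\||d_v|}{h_j}\Big)\ge\Big(1-\sum_{j=1}^M\frac{4s_j}{h_j^2}\Big)\|d_w\|^2\ge0.
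\]
So $A$ is monotone. Since $\sum s_j\le1$ and $\sum4s_j/h_j\le2$, it is 4-Lipschitz with $\|A(0)\|\le1$. Both assumptions therefore hold.

{\em The gap.} We have $\|c_M\|\le Jr_1\le1$, and $\|c_M-c_j\|\le Jr_{j+1}\le h_j$ for $j<M$. Hence all $\chi_j$ vanish at $c_M$, and $x^*=(c_M,v^*)\in\mathcal C$ is a zero of $A+B^0$.

Let $\hat x=(\hat w,\hat v)$ have $|\hat v-v^*|\ge2K^{-J}$. If $\hat x\notin\mathcal C$, then $G(\hat x)=\infty$. Otherwise let $y=(\hat x+x^*)/2$. The function $\psi_J$ increases by $K^{-J}/2$ on every interval of length $K^{-J}$. So \eqref{strong} yields
\[
G(\hat x)\ge\ip{(A+B^0)(y)}{y-x^*}\ge\tfrac14s_MK^{-2J}>\epsilon.
\]
It remains to show that $|\hat v-v^*|<2K^{-J}$ has probability at most $1/8$.

{\em A reference experiment.} Let $\mathbb P$ be the joint law of the instance and the run. Define $\mathbb Q$ in the same way, except that batch $j$ is answered with $\chi_i$ replaced by 1 in \eqref{defA} for all $i\ge j$. We may assume that the scheme respects its budgets on every run.

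Under $\mathbb Q$, the answers to batch $j$ involve no digits other than $t_1,\dots,t_j$. Everything that precedes these answers is independent of $t_j$, and the output is independent of $t_J$. Given the other variables, at most four of the $K/2$ values of $t_J$ satisfy $|\hat v-v^*|<2K^{-J}$. This event therefore has $\mathbb Q$-probability at most $8/K\le1/16$.

Let $F_j$ be the event that no resolvent evaluation before batch $j$ visits $I_j(v^*)$. The at most $R$ visited points are independent of $t_j$, so $\mathbb Q(F_j^c)\le2R/K=1/(32J)$.

Fix $j\le i\le M$, and condition on all random inputs except $\xi_{I_i(v^*)}$. Under $\mathbb Q$, this variable can affect the run before batch $j$ only through a visit to $I_i(v^*)\subseteq I_j(v^*)$. Thus the event $F_j$, and on $F_j$ the points of batch $j$, do not depend on it. For each such point, at most one of its $\#\Xi_i$ values gives $\|w-c_i\|<2h_i$.

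At a point of batch $j$, the means in the two experiments differ by at most $2\sum_{i\ge j}s_i\mathbf 1[\|w-c_i\|<2h_i]$. Let $Z_j$ be the Euclidean norm of these differences over the batch. By \eqref{pack},
\[
\mathbb E_{\mathbb Q}[\mathbf 1_{F_j}Z_j^2]\le4J\sum_{i=j}^M\frac{S\kappa^2s_i^2}{\#\Xi_i}\le\frac1{(16J)^2}.
\]
Given the instance and the past, the two Gaussian laws of the batch are within total variation distance $\min\{1,Z_j/2\}$. Coupling the experiments batch by batch gives
\[
\mathrm{TV}(\mathbb P,\mathbb Q)\le\sum_{j=1}^M\Big(\mathbb Q(F_j^c)+\tfrac12\mathbb E_{\mathbb Q}[\mathbf 1_{F_j}Z_j]\Big)\le\frac1{16}.
\]
The success probability under $\mathbb P$ is thus at most $1/8$, and the same holds for some fixed instance.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The upper bound is Proposition~\ref{upper}. For the lower bound, take $M=\max\{M^*,1\}$. By Proposition~\ref{lower}, \eqref{cond} fails, so
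\[
q^M\ln\kappa\le3\ln\Theta+\ln(40J)\le CJ^2\ln(RS).
\]
Hence $M\ln(1/q)\ge\ln\varrho-2\ln(M+1)-C$. The upper bound gives $\ln(M+1)\le C\ln\ln(16+\varrho)$, which completes the proof. The same argument applies to the Lipschitz subclass with Gaussian noise.
\end{proof}

\noindent{\bf Remark.}
(a) {\em Expected gap.} By Markov's inequality, the lower bound also applies to schemes that guarantee $\mathbb E[G(\hat x)]\le\epsilon/4$, the type of guarantee given in~\cite{cs}.

\noindent(b) {\em Smoothness.} The upper bound uses no continuity of $A$ and the lower bound uses a Lipschitz $A$. Lipschitz continuity with constant $2H/D$ therefore leaves the leading term unchanged.

\section{Concluding Remarks}
For monotone stochastic generalized equations with bounded domain in a fixed dimension $n\ge2$, the optimal order of samples can be combined with the logarithmic number of resolvents used by deterministic cutting-plane methods. The number of batches this requires is doubly logarithmic, with leading constant $1/\ln\frac{n+3}{n-1}$. To leading order, larger budgets reduce that number only through the product $RS$.

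Three questions remain open. Our two bounds differ by a term of order $\ln\ln\varrho$. The hard operator $B$ is not a normal cone, so projections onto convex sets may permit fewer batches. Finally, we do not know whether the same trade-off can be attained with constants and arithmetic that are polynomial in $n$.

\begin{thebibliography}{99}
\bibitem{robinson} S.~M. Robinson, ``Generalized equations,'' in {\em Mathematical Programming: The State of the Art}, pp.~346--367, Springer, 1983.
\bibitem{fitz} S.~Fitzpatrick, ``Representing monotone operators by convex functions,'' in {\em Workshop/Miniconference on Functional Analysis and Optimization}, pp.~59--65, Australian National University, 1988.
\bibitem{bd} J.~M. Borwein and J.~Dutta, ``Maximal monotone inclusions and Fitzpatrick functions,'' {\em J. Optim. Theory Appl.}, vol.~171, pp.~757--784, 2016.
\bibitem{cs} S.~Cui and U.~V. Shanbhag, ``Variance-reduced splitting schemes for monotone stochastic generalized equations,'' arXiv:2008.11348, 2020.
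\bibitem{tseng} P.~Tseng, ``A modified forward-backward splitting method for maximal monotone mappings,'' {\em SIAM J. Control Optim.}, vol.~38, pp.~431--446, 2000.
\bibitem{jnt} A.~Juditsky, A.~Nemirovski, and C.~Tauvel, ``Solving variational inequalities with stochastic mirror-prox algorithm,'' {\em Stochastic Systems}, vol.~1, pp.~17--58, 2011.
\bibitem{xsx} Z.~Xiao, U.~V. Shanbhag, and Y.~Xie, ``Stochastic linesearch methods for stochastic variational inequality problems: Parameter-free schemes and non-monotone variants,'' arXiv:2610.41065, 2026.
\bibitem{gz} E.~Gladin and K.~Zainullina, ``Ellipsoid method for convex stochastic optimization in small dimension,'' {\em Computer Research and Modeling}, vol.~13, 2021.
\bibitem{mosz} A.~Marsden, L.~O'Carroll, A.~Sidford, and C.~Zhang, ``Isotropic noise in stochastic and quantum convex optimization,'' arXiv:2510.20745, 2025.
\bibitem{iusem} A.~Iusem, A.~Jofr\'e, R.~I. Oliveira, and P.~Thompson, ``Extragradient method with variance reduction for stochastic variational inequalities,'' {\em SIAM J. Optim.}, vol.~27, pp.~686--724, 2017.
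\bibitem{bot} R.~I. Bo\c{t}, P.~Mertikopoulos, M.~Staudigl, and P.~T. Vuong, ``Minibatch forward-backward-forward methods for solving stochastic variational inequalities,'' {\em Stochastic Systems}, vol.~11, pp.~112--139, 2021.
\bibitem{ny} A.~Nemirovski and D.~Yudin, {\em Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{jlz} Y.~Ji, G.~Lan, and J.~Zhu, ``Computation of strong solutions to stochastic variational inequalities,'' arXiv:2609.04188, 2026.
\bibitem{nor} A.~Nemirovski, S.~Onn, and U.~G. Rothblum, ``Accuracy certificates for computational problems with convex structure,'' {\em Math. Oper. Res.}, vol.~35, pp.~52--78, 2010.
\bibitem{dry} J.~Duchi, F.~Ruan, and C.~Yun, ``Minimax bounds on stochastic batched convex optimization,'' in {\em Proc. Conference on Learning Theory}, PMLR vol.~75, pp.~3065--3162, 2018.
\bibitem{john} F.~John, ``Extremum problems with inequalities as subsidiary conditions,'' in {\em Studies and Essays Presented to R. Courant}, pp.~187--204, Interscience, 1948.
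\bibitem{hw} D.~Haussler and E.~Welzl, ``$\varepsilon$-nets and simplex range queries,'' {\em Discrete Comput. Geom.}, vol.~2, pp.~127--151, 1987.
\bibitem{grun} B.~Gr\"unbaum, ``Partitions of mass-distributions and of convex bodies by hyperplanes,'' {\em Pacific J. Math.}, vol.~10, pp.~1257--1261, 1960.
\bibitem{dudley} R.~M. Dudley, ``Metric entropy of some classes of sets with differentiable boundaries,'' {\em J. Approx. Theory}, vol.~10, pp.~227--236, 1974.
\bibitem{bss} R.~S. Burachik, C.~A. Sagastiz\'abal, and B.~F. Svaiter, ``$\varepsilon$-enlargements of maximal monotone operators: Theory and applications,'' in {\em Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods}, pp.~25--43, Kluwer, 1999.
\end{thebibliography}
\end{document}
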